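# Sharp Survival Thresholds for Online FDR Control with Renewal Clusters of Gaussian Signals

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Abstract
2. Introduction
3. Preliminaries: LBORD and LORD++
4. Formalization of Bursty Clustering
5. Rules That Learn Only from Rejections
6. Cluster-Clock LBORD
7. The Critical Signal Strength
8. Comparison of the Methods
9. Discussion
10. Conclusion

References

## 1. Abstract

This paper asks when clustering lets an online test keep making discoveries although the signals have zero density and fixed strength. The data are independent standard Gaussian noise plus a mean $\mu>0$ at the signal times. The gaps between signals are i.i.d., and a gap has length $n$ with probability asymptotic to $cn^{-1-a}$, where $0<a<1$. About $t^a$ of the first $t$ hypotheses are then signals.

For rules that learn only from their own rejections, we prove a square-root law. If $a<1/2$, then at every $\mu$ each such rule makes finitely many discoveries or has a false discovery proportion with limit superior one. If $a\ge1/2$, LORD++ with a slowly decaying spending sequence finds nearly all signals with high probability once $\mu$ is large. At any fixed level, every rule in the class fails once $\mu$ is small.

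We then construct Cluster-Clock LBORD, which also uses accepted p-values. It controls the FDR for every signal pattern when null p-values are conditionally superuniform. Without knowing $\mu$ or the gap law, it discovers a positive fraction of the signals whenever $\mu$ exceeds a finite critical value $\mu_c$. At and below $\mu_c$, every online rule fails. This dichotomy needs only a finite positive moment of the gaps. For the power laws above, $\mu_c=0$ exactly when $a\ge 1/2$.

## 2. Introduction

An online testing rule spends its error budget on each test and earns it back through discoveries. A long stretch of nulls can leave it unable to discover anything again, which is called alpha-death [4]. Chen and Wang [1] proposed to exploit clusters of signals by raising the level after a run of rejections, and by forgiving occasional large p-values inside a run. Their proposal raises two questions:

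(1) How much can a rule gain from clusters by watching its own rejections?

(2) How much can any online rule gain, without knowing how the signals cluster?

We study both for bursty streams, where clusters are grouped into larger clusters and separated by ever longer gaps. Theorem 5.1 answers the first question with a threshold at $\sqrt t$ signals among $t$ hypotheses. Theorem 7.1 answers the second with an exact threshold in $\mu$, attained by one procedure.

Javanmard and Montanari [2, 3] proved linear discovery rates when a fixed fraction of the hypotheses are signals. For independently scattered, polynomially sparse signals, Chen and Arias-Castro [5] showed that LORD attains the offline boundary, where $\mu$ grows like $\sqrt{\log t}$. Gang, Sun and Wang [6] adapt to smoothly varying signal proportions, with asymptotic FDR control. The remedies for alpha-death in [4, 7] modify the error criterion. We keep the usual criterion and a constant $\mu$.

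Harris and Keane [9] and Levin, Pemantle and Peres [10] studied the coin-tossing version of our model. They asked whether signals are present at all, and [10] found a phase transition in the bias. Sections 6 and 7 borrow ideas from [9] and from work on directed polymers by Carmona and Hu [11] and Junk and Lacoin [12]. We identify these where they are used.

## 3. Preliminaries: LBORD and LORD++

An *online rule* chooses a decision $R_t\in\{0,1\}$ from the p-values $P_1,\dots,P_t$ and an independent random seed. Let $D_t$, $TD_t$ and $FD_t$ count all, true and false discoveries up to time $t$. Put $FDP_t=FD_t/\max(D_t,1)$. The FDR at time $t$ is $E[FDP_t]$.

LBORD [2] takes a decreasing sequence $\beta_i$ with sum $\alpha<1$. It rejects when $P_t\le\beta_{t-\tau}$, where $\tau$ is the last rejection time, or $0$ if there is none. Cluster-Adaptive LBORD [1] replaces this level by a constant $m\alpha<1$ whenever the last $r$ hypotheses were all rejected.

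LORD++ [4] takes a nonincreasing sequence $\gamma_i$ with sum one and a number $0<w_0<\alpha$. With rejection times $\tau_1<\tau_2<\cdots$ and $\gamma_i=0$ for $i\le0$, its level is
$$\alpha_t=w_0\gamma_t+(\alpha-w_0)\gamma_{t-\tau_1}+\alpha\sum_{j\ge2}\gamma_{t-\tau_j}.$$
It controls the FDR under independence and satisfies $\sum_{s\le t}\alpha_s\le\alpha\max(D_t,1)$.

**Definition 3.1 (Rejection-only rule).** A rule is *rejection-only* if $R_t=1\{P_t\le\alpha_t\}$, where $\alpha_t\in[0,1]$ is a function of the seed and of $(R_s,R_sP_s)_{s<t}$.

Such a rule sees rejected p-values exactly. Of the others it knows only that they were accepted. The class contains LOND, LBORD, LORD++, the generalized alpha-investing rules of [3], and both methods of [1].

**Definition 3.2 (Survival).** A rule *survives at level $\alpha$* on the event that $D_\infty=\infty$ and $\limsup_t FDP_t\le\alpha$. It *survives* if it does so at some level below one.

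We use Lévy's zero–one law and his extension of the Borel–Cantelli lemma. The latter says that a sum of adapted indicators and the sum of their conditional probabilities converge together, and are asymptotically equivalent when they diverge. Constants $c,C>0$ may change from line to line.

## 4. Formalization of Bursty Clustering

**Definition 4.1 (Renewal stream).** Let $g_1,g_2,\dots$ be i.i.d. positive integers with law $K$. Put $T_0=0$ and $T_j=g_1+\dots+g_j$. Set $\theta_t=1$ at $T_1,T_2,\dots$ and $\theta_t=0$ elsewhere. We observe
$$X_t=\mu\theta_t+\xi_t,\qquad P_t=\bar\Phi(X_t),$$
where $\mu>0$, the $\xi_t$ are i.i.d. $N(0,1)$ and independent of $\theta$, and $\bar\Phi$ is the normal survival function.

Write $N_t=\sum_{s\le t}\theta_s$, $u_0=1$ and $u_n=P(\theta_n=1)$. Let $\mathcal A_t$ be generated by the seed and $(\theta_s,\xi_s)_{s\le t}$. We use two conditions on the gaps.

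* **(M)** $E g_1^\eta<\infty$ for some $\eta\in(0,1]$.
* **(P$_a$)** $K(n)\sim cn^{-1-a}$ for some $0<a<1$.

Condition (P$_a$) implies (M). By Doney's renewal theorem [13], it also implies $u_n\sim c'n^{a-1}$, so $EN_t$ has order $t^a$.

**Remark 4.2.** If $0<K(1)<1$, signals arrive in consecutive runs of geometric length, like the true clusters of [1]. Under (P$_a$) these runs are themselves clustered at every scale.

Let $Q$ be the law of pure noise, $L_t=e^{\mu X_t-\mu^2/2}$, and $\chi=E_Q(L_t-1)^2=e^{\mu^2}-1$. A signal p-value has distribution function $G(q)=E_Q[L_t;P_t\le q]$. It increases with $\mu$ and tends to one as $\mu\to\infty$ for each $q>0$. For each $\zeta>0$,
$$G(q)\le C_\zeta\, q^{1-\zeta},\qquad G(q)\ge q\exp\!\big(\mu\sqrt{\log(1/q)}-\mu^2/2\big)\ \text{ for small }q. \tag{4.3}$$
The first bound is Hölder's inequality. The second follows from $\bar\Phi^{-1}(q)\ge\sqrt{\log(1/q)}$ for small $q$.

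**Lemma 4.4 (Long gaps).** *Assume (P$_a$), and let $B_t$ be the event that $(t/2,t]$ contains no signal. Almost surely $B_t$ occurs for infinitely many $t$. On $B_t$,*
$$P(\theta_s=1\mid\mathcal A_t)\le Cs^{a-1}\qquad\text{for all }s>t.$$

*Proof.* Put $\bar K(n)=P(g_1>n)$. Then $P(B_t)\ge\bar K(t)\sum_{s\le t/2}u_s\ge c$, so $B_t$ occurs infinitely often with positive probability. This happens exactly when $g_{j+1}>T_j$ infinitely often. The Hewitt–Savage law gives probability one.

On $B_t$, the time $m$ since the last signal, or since $0$, lies in $[t/2,t]$. The conditional probability equals
$$\bar K(m)^{-1}\sum_{i=1}^{s-t}K(m+i)\,u_{s-t-i}.$$
Terms with $m+i\ge s/4$ contribute at most $Ct^a s^{-1-a}s^a\le Cs^{a-1}$. In the other terms $s-t-i>s/2$, so they also contribute at most $Cs^{a-1}$. □

We will track posterior probabilities. Let $\mathcal H_t$ be generated by the data, or by the feedback of a rejection-only rule. We may also adjoin $\mathcal A_{t_0}$ for a fixed $t_0<t$. Put
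$$\pi_{s|t}=P(\theta_s=1\mid\mathcal H_t),\qquad \pi_t=\pi_{t|t-1},\qquad\rho_t=\pi_{t|t}.$$
Let $\Lambda$ be the conditional likelihood ratio, signal against null, of the observation made at $t$. Let $E_0$ be its conditional null expectation. Put $\kappa_s=P(\theta_s=1\mid\mathcal H_{t-1},\theta_t=0)$, or $\kappa_s=0$ if $\pi_t=1$. Bayes' formula and the renewal property give, for $s>t$,
$$\pi_{s|t-1}=\pi_tu_{s-t}+(1-\pi_t)\kappa_s,\qquad \pi_{s|t}=\rho_tu_{s-t}+(1-\rho_t)\kappa_s, \tag{4.5}$$
$$\rho_t=\frac{\pi_t\Lambda}{1+\pi_t(\Lambda-1)},\qquad \operatorname{Var}(\rho_t\mid\mathcal H_{t-1})=\pi_t^2(1-\pi_t)^2E_0\frac{(\Lambda-1)^2}{1+\pi_t(\Lambda-1)}. \tag{4.6}$$

## 5. Rules That Learn Only from Rejections

**Theorem 5.1 (Square-root law).** *Consider a renewal stream satisfying (P$_a$).*

1. *For every $a$ and $\mu$, LBORD and Cluster-Adaptive LBORD make finitely many discoveries almost surely.*
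2. *If $a<1/2$, then for every $\mu$, every rejection-only rule survives with probability zero.*
3. *Let $a\ge1/2$, and suppose $\gamma_j\ge c_0j^{-1}e^{-C_0\sqrt{\log j}}$ for some $c_0,C_0>0$. Fix $\alpha\in(0,1)$ and $\delta>0$. For all sufficiently large $\mu$, with probability at least $1-\delta$, LORD++ survives at level $\alpha$ and $\liminf TD_t/N_t\ge1-\delta$.*
4. *For every $a$ and $\alpha<1$ there is $\mu_1=\mu_1(K,\alpha)>0$ such that, for $\mu<\mu_1$, every rejection-only rule survives at level $\alpha$ with probability zero.*

The rules in parts 2 and 4 may know $K$ and $\mu$. Part 3 covers $\gamma_j\propto1/(j\log^2(j+1))$ and the sequence recommended in [3].

### 5.1. Proof of part 1

Put $\bar\beta_i=\beta_i$ for $i\ge2$. Put $\bar\beta_1=\beta_1$ for LBORD and $\bar\beta_1=\max(\beta_1,m\alpha)$ for the adaptive rule. If $P_{t+i}>\bar\beta_i$ for all $i\ge1$, nothing is rejected after $t$.

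We have $\beta_i\le\alpha/i$. By Lemma 4.4 and (4.3), on $B_t$ this event has conditional probability at least
$$\prod_i(1-\bar\beta_i)-C\sum_i(t+i)^{a-1}i^{-1+\zeta}.$$
The product is positive, and for $\zeta<1-a$ the sum tends to zero. Thus $P(D_\infty<\infty\mid\mathcal A_t)$ almost surely does not tend to zero. Lévy's zero–one law finishes the proof. □

### 5.2. Proof of part 2

Fix $b\in(a,1/2)$. Markov's inequality along dyadic times gives $N_t=O(t^b)$ almost surely. On survival, therefore, $D_t=O(t^b)$.

We have $R_t\ge1\{\bar\Phi(\xi_t)\le\alpha_t\}$, and this indicator has conditional probability $\alpha_t$. Hence, on survival, there is an integer $M$ with
$$\sum_{s\le t}\alpha_s\le Mt^b\quad\text{for all }t. \tag{5.2}$$
Fix $M$, and set all levels to zero from the first time (5.2) would fail. The modified rule is rejection-only. It suffices to show that it makes finitely many true discoveries almost surely.

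Fix $t$. Let $\alpha'_s$, $s>t$, be the levels it would use if all later hypotheses were null, with the same noise. Given $\mathcal A_t$, these levels are independent of the later signals.

An accepted signal would also have been accepted as a null, and both give the same feedback. So the two runs use the same levels up to and including the first true discovery after $t$. On $B_t$ it follows that
$$P(\text{a true discovery after }t\mid\mathcal A_t)\le C\sum_{s>t}s^{a-1}E[G(\alpha'_s)\mid\mathcal A_t].$$
By (4.3), concavity and (5.2), we have $\sum_{n<s\le2n}G(\alpha'_s)\le Cn^{b+\zeta}$. Choose $\zeta<1-a-b$ and sum over $n=t,2t,4t,\dots$. The bound becomes $Ct^{a+b+\zeta-1}$, which tends to zero. Lemma 4.4 and Lévy's zero–one law give $TD_\infty<\infty$. □

### 5.3. Proof of part 3

Lévy's Borel–Cantelli lemma and the budget of LORD++ give $FD_t\le(\alpha+o(1))D_t+O(1)$. It remains to count true discoveries. Assume $\delta<1/2$.

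The level of LORD++ is at least $\sum_\tau b(t-\tau)$, summed over $\tau=0$ and the earlier rejection times. Here $b(x)=cx^{-1}e^{-C_0\sqrt{\log x}}$ is decreasing.

For a block $I$ of consecutive signal indices, define two markings by scanning $I$ in order.

* The *marking with floor $h$* marks $j$ if $P_{T_j}\le\max\{h,\sum_i b(T_j-T_i)\}$. The sum is over the previously marked $i\in I$.
* The *seeded marking* has no floor, but counts the index just before $I$ as marked.

Both depend only on the i.i.d. pairs $(g_j,P_{T_j})$, $j\in I$. Induction on $j$ gives two comparisons. A marking of a larger block whose level is at least $h$ on $I$ contains the marking of $I$ with floor $h$. One that marks the index before $I$ contains the seeded marking of $I$. Likewise, LORD++ rejects every signal in the seeded marking of $\{1,2,\dots\}$.

Set
$$n_k=(k!)^4,\qquad x_k=k^4n_{k+2}^2,\qquad h_k=\tfrac12n_kb(x_k).$$
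Since $a\ge1/2$, we have $E\min(g_1,x)\le C\sqrt x$. Markov's inequality then gives
$$P(T_{n_{k+2}}>x_k)\le Ck^{-2}. \tag{5.3}$$
For large $k$, we have $h_{k+1}\ge n_k^{-1}\exp(-(2C_0+1)\sqrt{\log n_k})$. By (4.3) at $\mu=2C_0+2$ and monotonicity in $\mu$,
$$n_kG(h_{k+1})\ge1 \tag{5.4}$$
for all large $k$, uniformly over $\mu\ge2C_0+2$.

For a block of $n_k$ signals, let $f_k$ be the expected unmarked fraction under floor $h_k$. Let $s_k$ be the probability that the seeded marking marks fewer than half the block.

**Step 1: A lower floor suffices at the next scale.** Suppose $s_k\le1/2$. Split a block of $n_{k+1}$ signals, with floor $h_{k+1}$, into $(k+1)^4$ sub-blocks of size $n_k$. Use the first $2k$ sub-blocks for $k$ independent trials, two sub-blocks each.

A trial succeeds if its first sub-block contains a p-value at most $h_{k+1}$, and the seeded marking of the $n_k$ signals following the first such p-value marks at least half of them. By (5.4), each trial succeeds with probability at least $1/4$.

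If some trial succeeds and the block spans time at most $x_k$, the level is at least $h_k$ on all remaining sub-blocks. By (5.3),
$$f_{k+1}\le f_k+(3/4)^k+\frac{2k}{(k+1)^4}+Ck^{-2}\le f_k+C_1k^{-2}. \tag{5.5}$$

**Step 2: A seed spreads to the next scale.** Consider the seeded marking of $\{1,2,\dots\}$. Let $E_k$ be the event that it marks at least half of the first $n_k$ signals. Let $Y_i$ be the unmarked fraction of the $i$th block of $n_k$ signals, marked separately with floor $h_k$.

Let $F_k$ be the event that $T_{n_{k+2}}\le x_k$ and
$$\sum_{i=2}^mY_i\le m(f_k+1/k)\qquad\text{for all }m\ge(k+1)^4.$$
Hoeffding's inequality and (5.3) give $P(F_k^c)\le C_1k^{-2}$, after enlarging $C_1$.

On $E_k\cap F_k$, the seeded level is at least $h_k$ at every index in $(n_k,n_{k+2}]$. Take $n\in[n_{k+1},n_{k+2}]$ and $m=\lceil n/n_k\rceil$. The number of unmarked signals among the first $n$ is at most
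$$n_k+mn_k(f_k+1/k)\le n(f_k+2/k). \tag{5.6}$$
If $f_k+2/k\le1/2$, then $E_k\cap F_k\subset E_{k+1}$, and so $s_{k+1}\le s_k+C_1k^{-2}$.

**Step 3: Induction.** Choose $k_0$ so large that (5.4) holds from $k_0$ on and $2/k_0+C_1\sum_{k\ge k_0}k^{-2}\le\delta/2$. For all large $\mu$, we have $f_{k_0},s_{k_0}\le\delta/2$.

Steps 1 and 2 then give $f_k+2/k\le\delta$ and $s_k\le\delta$ for all $k\ge k_0$. The event $E_{k_0}\cap\bigcap_{k\ge k_0}F_k$ has probability at least $1-\delta$. On it, (5.6) gives $TD_{T_n}\ge(1-\delta)n$ for all $n\ge n_{k_0+1}$. □

### 5.4. Proof of part 4

The idea is that information about future signals must be paid for with rejections. Fix $p>\max\{2,1/(1-a)\}$, so that $B=\sum_{n\ge0}u_n^p<\infty$. Put $\omega=(E_Q|L_1-1|^p)^{1/p}$, which tends to zero with $\mu$.

Fix $t_0$. For $t\ge t_0$, let $\mathcal H_t$ be generated by $\mathcal A_{t_0}$ and the feedback up to $t$. Define
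$$J_t=\sum_{s>t}\pi_{s|t}^p.$$
Conditioning on the next signal after $t$ shows that $(\pi_{s|t})_{s>t}$ is a mixture of shifts of $(u_n)_{n\ge0}$. Hence $J_t\le B$. In the same way, $\sum_{s>t}\kappa_s^p\le B$.

Write $\pi=\pi_t$ and $q=\alpha_t$. By (4.5), the vector $(\pi_{s|t}-\pi_{s|t-1})_{s>t}$ has conditional mean zero and $\ell^p$ norm at most $2B^{1/p}|\rho_t-\pi|$. Taylor's formula and Hölder's inequality give
$$E[J_t-J_{t-1}\mid\mathcal H_{t-1}]\le-\pi^p+2p^2B\operatorname{Var}(\rho_t\mid\mathcal H_{t-1}).$$

Here $\Lambda=L_t$ on rejection and $\Lambda=(1-G(q))/(1-q)$ on acceptance. We claim that
$$E_0(\Lambda-1)^2\le2\omega^2q^{1-2/p}.$$
The rejection part is $E_0[(L_t-1)^2;P_t\le q]\le\omega^2q^{1-2/p}$. For $q\le1/2$, the acceptance part $(G(q)-q)^2/(1-q)$ is at most the rejection part, by Cauchy–Schwarz. For $q>1/2$, Jensen's inequality gives $E_0(\Lambda-1)^2\le\chi\le\omega^2$. This proves the claim.

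By (4.6), the variance is at most $\pi^2E_0(\Lambda-1)^2$. Since $\pi^2q^{1-2/p}\le\pi^p+q$, we obtain
$$E[J_t-J_{t-1}\mid\mathcal H_{t-1}]\le-\pi^p+4p^2B\omega^2(\pi^p+q). \tag{5.7}$$

Let $\lambda=(1-\alpha)/4$. For $\omega\le1$, Hölder's and Young's inequalities give
$$E[R_t\theta_t\mid\mathcal H_{t-1}]=\pi G(q)\le2\pi q^{1-1/p}\le\lambda q+A\pi^p,$$
where $A$ depends only on $\lambda$ and $p$. Take $\mu$ so small that also $8Ap^2B\omega^2\le\min(A,\lambda)$. Combining with (5.7),
$$E[R_t\theta_t+2A(J_t-J_{t-1})\mid\mathcal H_{t-1}]\le2\lambda q\le2\lambda E[R_t\mid\mathcal H_{t-1}].$$

Sum up to the $k$th rejection after $t_0$. Given $\mathcal A_{t_0}$, the expected number of true discoveries among the first $k$ such rejections is at most $2\lambda k+2AB$. By Fatou's lemma,
$$P(\text{survival at level }\alpha\mid\mathcal A_{t_0})\le\frac{2\lambda}{1-\alpha}=\frac12.$$
This holds for every $t_0$, so Lévy's zero–one law makes the probability zero. □

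## 6. Cluster-Clock LBORD

### 6.1. Definition

The proof of part 2 shows what goes wrong. A rejection-only rule must keep spending through a long gap in order to notice the next cluster. Accepted p-values can reveal that cluster at no cost. We use them to slow the clock of LBORD while the data look like noise.

Put $X_t=\bar\Phi^{-1}(P_t)$. For a gap law $K'$, a mean $\mu'>0$ and times $s<t$, define
$$Z^{K',\mu'}_{s,t}=\sum_{m\ge1}\ \sum_{s=t_0<t_1<\dots<t_m=t}\ \prod_{i=1}^mK'(t_i-t_{i-1})\,e^{\mu'X_{t_i}-\mu'^2/2}.$$
This statistic increases in each $X_i$ and has mean at most one under pure noise. It also satisfies $Z_{s,t}\ge Z_{s,r}Z_{r,t}$ for $s<r<t$.

Enumerate the pairs $(K',\mu')$ in which $K'$ has finite support and rational masses and $\mu'$ is rational. Write $Z^{(j)}$ for the statistic of the $j$th pair.

Call a window $(r,r+\ell]$ *active* if $Z^{(j)}_{s,t}\ge\ell^5$ for some $j\le\ell$ and some $r\le s<t\le r+\ell$. By Markov's inequality and a union bound,
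$$Q(\text{a given window of length }\ell\text{ is active})\le\ell^{-2}. \tag{6.1}$$

**Definition 6.2 (Cluster-Clock LBORD).** Given $\alpha\in(0,1)$, let $\varepsilon\in(0,\alpha)$ solve $\varepsilon\log(e/\varepsilon)=\alpha$. Put
$$\beta(x)=\frac{\varepsilon}{(e+x)\log^2(e+x)},\qquad\text{so that}\quad\int_0^\infty\beta(x)\,dx=\varepsilon.$$
Let $\ell_t$ be the largest $\ell\in\{1,2,4,\dots\}$ with $\ell<t$ for which $\{t-\ell,\dots,t-1\}$ is not active. Set $\ell_t=1$ if there is none.

The *speed* is $v_t=\ell_t^{-2}$. The *clock* is $c_t=\sum_{\tau<s\le t}v_s$, where $\tau$ is the last rejection before $t$, or $0$. Reject when
$$P_t\le\alpha_t=\int_{c_t-v_t}^{c_t}\beta(x)\,dx.$$

With all speeds equal to one, this is LBORD. The rule uses neither $K$ nor $\mu$.

### 6.2. FDR control

**Theorem 6.3.** *Fix any set of nulls. Suppose each null p-value satisfies $P(P_t\le x\mid P_1,\dots,P_{t-1})\le x$ for $x\in[0,1]$. Then Cluster-Clock LBORD satisfies*
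$$E\big[\sup_tFDP_t\big]\le\alpha.$$
*Moreover, $\limsup FDP_t\le\varepsilon$ almost surely on $\{D_\infty=\infty\}$.*

*Proof.* The levels used after one rejection, up to and including the next, sum to at most $\varepsilon$. Given the history at the $(k-1)$th rejection, the probability that a $k$th rejection occurs and is false is therefore at most $\varepsilon$.

These indicators can thus be coupled below i.i.d. Bernoulli($\varepsilon$) variables. The running averages of the latter tend to $\varepsilon$ and form a reverse martingale. Their supremum exceeds $x$ with probability at most $\varepsilon/x$. Finally, $\int_0^1\min(1,\varepsilon/x)\,dx=\varepsilon\log(e/\varepsilon)=\alpha$. □

The supremum criterion is that of Xu and Ramdas [8], and the same logarithmic calibration appears in [14]. The theorem applies to a renewal stream by conditioning on $\theta$.

### 6.3. Power

Assume (M). Say that $\mu$ is *supercritical* if there are $j$, $n$ and $y>1$ such that
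$$p:=P\big(Z^{(j)}_{0,T_i}>y\text{ for some }1\le i\le n\big)>y^{-\eta/20}. \tag{6.4}$$
With $\theta$ and $\xi$ fixed, $Z^{(j)}$ is continuous and nondecreasing in $\mu$. The supercritical values therefore form an open set that is closed upwards.

**Theorem 6.5.** *Assume (M) and let $\mu$ be supercritical. For every $\alpha\in(0,1)$ there is a constant $c(K,\mu,\alpha)>0$ such that Cluster-Clock LBORD satisfies*
$$\liminf_t TD_t/N_t\ge c(K,\mu,\alpha)\quad\text{almost surely}.$$
*The constant can be chosen to tend to one as $\mu\to\infty$.*

*Proof.* Block $i$ consists of $g_i$ and the noise on $(T_{i-1},T_i]$. Extend these i.i.d. blocks to $i\in\mathbb Z$, with a signal at $T_0=0$. Let $\tilde v_i$ be the speed at $T_i$ computed from all dyadic windows in the extended stream, or zero if infinitely many are inactive. The sequence $\tilde v_i$ is stationary and ergodic, and $\tilde v_i\le v_{T_i}$ for $i\ge1$.

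**Step 1: The clock runs at signals.** We show that $\tilde v_0>0$ almost surely. The chaining argument follows the strategy of [12].

For dyadic $\ell\ge\max(j,2)$, put $r=\lceil5\log\ell/\log y\rceil$ and $m=\lfloor\ell^{\eta/2}\rfloor$. Start at any signal and apply (6.4) $r$ times, restarting at the signal where each success occurs. By supermultiplicativity, $Z^{(j)}$ reaches $\ell^5$ within the next $rn$ signals with probability at least
$$p^r\ge p\,\ell^{-\eta/4}.$$

By subadditivity of $x^\eta$, we have $P(T_{-m}<-\ell)\le mEg_1^\eta/\ell^\eta\le C\ell^{-\eta/2}$. The signals $T_{-m},\dots,T_{-1}$ provide $\lfloor(m-1)/(rn)\rfloor$ independent attempts. For large $\ell$, the window $\{-\ell,\dots,-1\}$ is therefore inactive with probability at most
$$C\ell^{-\eta/2}+\exp(-c\,\ell^{\eta/4}/\log\ell).$$
This is summable over dyadic $\ell$, which proves the claim.

**Step 2: Gaps use little clock time.** Let $t=T_{i-1}+d$ with $2\le d\le g_i$. Choose the dyadic $\ell$ with $\ell\le d-1<2\ell$. The preceding window of length $\ell$ is pure noise, and
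$$v_t\le\ell^{-2}+1\{\text{that window is active}\}.$$
Let $\Gamma_i$ be one plus the sum of these bounds over $d$. It bounds the clock time used in block $i$. The $\Gamma_i$ are i.i.d. and do not depend on $\mu$. By (6.1), $E\Gamma_i\le1+\sum_\ell \ell\cdot2\ell^{-2}=5$.

**Step 3: Every large scale contains a small p-value.** Choose $v>0$ with $P(\tilde v_0\ge v)>1/2$. Call signal $i$ *fast* if $\tilde v_i\ge v$. Put
$$I_k=\{i:-2^{k+1}\le i<-2^k\},\qquad q_k=v\beta(24\cdot2^k).$$
Let $H_k$ be the event that
$$\sum_{-2^{k+2}<i\le0}\Gamma_i\le24\cdot2^k\quad\text{and}\quad P_{T_i}\le q_k\text{ for some fast }i\in I_k.$$

By the ergodic theorem, almost surely for all large $k$, the first condition holds and $I_k$ contains at least $2^{k-1}$ fast signals. Whether a signal is fast is determined before its own observation. So the probability that there are this many and all their p-values exceed $q_k$ is at most $\exp(-2^{k-1}G(q_k))$.

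By (4.3), $2^kG(q_k)\ge ck^{-2}e^{\mu\sqrt{k\log2}}$, so these probabilities are summable. Given $\delta\in(0,1)$, we can thus choose $k_0$ such that $H=\bigcap_{k\ge k_0}H_k$ has probability at least $1-\delta$.

**Step 4: Rejections descend through the scales.** Suppose that $H$, shifted to signal $n>2^{k_0+1}$, holds.

Let $k\ge k_0$, and suppose the clock was reset at an index in $n+I_{k+1}$. It then reads at most $24\cdot2^k$ throughout $n+I_k$. Since $\alpha_t\ge v_t\beta(c_t)$, every fast signal there has level at least $q_k$. One of them is rejected, which resets the clock in $n+I_k$.

Index $0$ is a reset and belongs to $n+I_{k+1}$ for some $k\ge k_0$. Descending from that scale gives a reset in $n+I_{k_0}$. Therefore
$$\alpha_{T_n}\ge\tilde v_n\,\beta(24\cdot2^{k_0}).$$
Neither $H$ nor $\tilde v_0$ involves $\xi_0$. The ergodic theorem now gives
$$\liminf_n\frac{TD_{T_n}}n\ge E\big[1_H\,G\big(\tilde v_0\,\beta(24\cdot2^{k_0})\big)\big]>0. \tag{6.6}$$

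Finally, raise $\mu$ while keeping $\theta$, $\xi$, $v$ and $k_0$ fixed. The speeds increase, the signal p-values decrease, and the $\Gamma_i$ are unchanged. Thus (6.6) remains true with the original $H$ and $\tilde v_0$ and the new $G$. Its right side tends to $P(H)\ge1-\delta$. □

## 7. The Critical Signal Strength

Put $U=\sum_{n\ge1}u_n^2$. Let $\operatorname{Ent}(K)=-\sum_nK(n)\log K(n)$, which is finite under (M).

**Theorem 7.1.** *Consider a renewal stream satisfying (M). There is a finite $\mu_c=\mu_c(K)\ge0$ with the following properties.*

1. *If $\mu>\mu_c$, then for every $\alpha\in(0,1)$, Cluster-Clock LBORD almost surely survives at level $\alpha$ and discovers a fraction of the signals bounded away from zero.*
2. *If $0<\mu\le\mu_c$, every online rule, even one that knows $K$ and $\mu$, satisfies $TD_t=O(D_t^{3/4})$ almost surely. In particular, $FDP_t\to1$ on $\{D_\infty=\infty\}$.*
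3. *The law of the data is singular to $Q$ for $\mu>\mu_c$, and absolutely continuous with respect to $Q$ for $\mu<\mu_c$.*
4. *We have $\log(1+1/U)\le\mu_c^2\le2\operatorname{Ent}(K)$, and $\mu_c=0$ if and only if $U=\infty$. Under (P$_a$), this means $a\ge1/2$.*

Use the notation of Section 4 with $\mathcal H_t=\sigma(X_1,\dots,X_t)$, so that $\Lambda=L_t$. The likelihood ratio of the data against $Q$ is
$$W_t=\prod_{s\le t}\big(1+\pi_s(L_s-1)\big).$$
Write $Z_t=Z_{0,t}^{K,\mu}=W_t\rho_t$. Condition (6.4) follows from
$$\inf_{y>1}P(Z_{T_i}>y\text{ for some }i\ge1)>0. \tag{7.2}$$
To see this, choose $y$ large, then $n$ large, and then approximate $(K,\mu)$ pointwise by an enumerated pair. Fatou's lemma preserves the strict inequality in (6.4).

**Lemma 7.3.** *If $\chi U\le1$ or (7.2) fails, then $\sum_t\pi_t^3<\infty$ almost surely. If in addition $\chi U\ne1$, then $\sum_t\pi_t^2<\infty$ almost surely and the law of the data is absolutely continuous with respect to $Q$.*

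*Proof.* For $\pi\in[0,1]$,
$$1-E_Q\sqrt{1+\pi(L_1-1)}=\tfrac12E_Q\big(\sqrt{1+\pi(L_1-1)}-1\big)^2\ge c\pi^2.$$
Under $P$, therefore, $W_t^{-1/2}$ is a positive supermartingale with conditional drift at most $-cW_{t-1}^{-1/2}\pi_t^2$. It converges almost surely, so $\inf_tW_t>0$. Moreover,
$$\sum_tW_{t-1}^{-1/2}\pi_t^2<\infty\quad\text{almost surely}. \tag{7.4}$$
In particular, $W_t\to\infty$ on $\{\sum\pi_t^2=\infty\}$.

**Case 1: $\chi U\le1$.** By (4.5) and (4.6), for $s>t$,
$$W_t\pi_{s|t}=W_{t-1}\big(\pi_{s|t-1}+\pi_t(L_t-1)u_{s-t}\big).$$
Put $Y_t=W_t\sum_{s>t}\pi_{s|t}^2$, so that $Y_0=U$. Square the display, sum over $s>t$, take the conditional $Q$-expectation, and divide by $W_{t-1}$. This gives, under $P$,
$$E[Y_t\mid\mathcal H_{t-1}]=Y_{t-1}-(1-\chi U)W_{t-1}\pi_t^2.$$
Hence $\sup_tY_t<\infty$ almost surely. Since $\pi_t\le(Y_{t-1}/W_{t-1})^{1/2}$, (7.4) gives $\sum\pi_t^3<\infty$. If $\chi U<1$, then also $\sum W_{t-1}\pi_t^2<\infty$, and so $\sum\pi_t^2<\infty$.

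**Case 2: $\chi U>1$ and (7.2) fails.** We adapt the potential of Carmona and Hu [11]. Choose $M$ with $\chi\sum_{j=1}^Mu_j^2=1+2\lambda$ and $\lambda>0$. Put
$$J_t=\sum_{j=1}^M\pi_{t+j|t}^2\in[0,M].$$
By (4.5), its drift $d_t=E[J_t-J_{t-1}\mid\mathcal H_{t-1}]$ satisfies
$$d_t\ge-\pi_t^2+\operatorname{Var}(\rho_t\mid\mathcal H_{t-1})\sum_{j=1}^M(u_j-\kappa_{t+j})^2.$$

On $\{\rho_t\to0\}$, dominated convergence for conditional expectations (Hunt's lemma) gives
$$\sup_{s\ge t}\pi_{s|t-1}\le E\big[\sup_{s\ge t}\rho_s\mid\mathcal H_{t-1}\big]\to0.$$
On this event, $\pi_t$ and the $\kappa_{t+j}$ tend to zero. By (4.6), the variance is $(\chi+o(1))\pi_t^2$. Thus $d_t\ge\lambda\pi_t^2$ for all large $t$.

For each $n$, start $J$ at time $n$ and stop it just before this predictable inequality first fails. The stopped process is a bounded submartingale, so its accumulated drift is finite. It follows that $\sum\pi_t^2<\infty$ almost surely on $\{\rho_t\to0\}$.

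Suppose now that $\sum\pi_t^2=\infty$ with positive probability. Then for some $\delta>0$, with probability at least $\delta$, both $W_t\to\infty$ and $\limsup\rho_t>\delta$.

Given $y$, let $\tau$ be the first time that $\rho_t>\delta$ and $W_t>y/\delta$. Then $Z_\tau>y$ when $\tau$ is finite, and
$$P(\tau<\infty,\ \theta_\tau=1)=E[\rho_\tau;\tau<\infty]\ge\delta^2.$$
This proves (7.2), a contradiction. Hence $\sum\pi_t^2<\infty$ almost surely.

Finally, $W_t/\prod_{s\le t}(1+\chi\pi_s^2)$ is a positive $P$-martingale. If $\sum\pi_t^2<\infty$ almost surely, then $\sup_tW_t<\infty$ almost surely under $P$. This implies absolute continuity. □

**Lemma 7.5.** *If $\sum\pi_t^3<\infty$ almost surely, every online rule satisfies $TD_t=O(D_t^{3/4})$ almost surely.*

*Proof.* Since $1+\pi_t(L_t-1)\ge\min(1,L_t)$, (4.6) gives $E[\rho_t^3\mid\mathcal H_{t-1}]\le C\pi_t^3$. Thus $\sum\rho_t^3<\infty$ almost surely.

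Condition on the seed, and let $\sigma_M$ be the first $t$ with $\sum_{s\le t}\rho_s^3>M$. Both $R_t$ and $\{t<\sigma_M\}$ are $\mathcal H_t$-measurable. Summing only over rejection times, Hölder's inequality gives
$$E\sum_{t<\sigma_M}\frac{R_t\theta_t}{D_t^{3/4}}=E\sum_{t<\sigma_M}\frac{R_t\rho_t}{D_t^{3/4}}\le M^{1/3}\Big(\sum_kk^{-9/8}\Big)^{2/3}<\infty.$$
Almost surely, $\sigma_M=\infty$ for some integer $M$. So $\sum_tR_t\theta_tD_t^{-3/4}$ is finite, and it bounds $TD_n/D_n^{3/4}$ whenever $D_n\ge1$. □

*Proof of Theorem 7.1.* We have $Z_{T_i}\ge\prod_{j\le i}K(g_j)L_{T_j}$. The logarithms of the factors are i.i.d. with mean $\mu^2/2-\operatorname{Ent}(K)$. Hence (7.2) holds when $\mu^2>2\operatorname{Ent}(K)$. The supercritical set is therefore an interval $(\mu_c,\infty)$ with $\mu_c^2\le2\operatorname{Ent}(K)$.

Part 1 follows from Theorems 6.3 and 6.5. If $\mu\le\mu_c$, then (7.2) fails, and Lemmas 7.3 and 7.5 give part 2. These lemmas also exclude survival when $\chi U\le1$, which gives the lower bound in part 4.

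Under $Q$, Cluster-Clock LBORD makes finitely many rejections, by Theorem 6.3. Together with part 1, this proves singularity above $\mu_c$.

Below $\mu_c$, Lemma 7.3 gives absolute continuity unless $\chi U=1$. For that single value, take $\mu'\in(\mu,\mu_c)$. Multiply the data for $\mu'$ by $\mu/\mu'$ and add independent $N(0,1-\mu^2/\mu'^2)$ noise. This produces the data for $\mu$ and preserves $Q$, so absolute continuity follows.

It remains to treat $U=\infty$, for which we use the linear test of Harris and Keane [9]. Put $U_n=\sum_{t=1}^nu_t^2$. The sum $\sum_{t\le n}u_t\theta_t$ has mean $U_n$. By Cauchy–Schwarz, its second moment is at most
$$U_n+2\sum_{s<t\le n}u_s^2u_tu_{t-s}\le U_n+2U_n^2.$$
By the Paley–Zygmund inequality, the sum is at least $U_n/2$ with probability at least $1/12$ for large $n$.

Thus $U_n^{-1}\sum_{t\le n}u_tX_t$ does not tend to zero in $P$-probability, although it does in $Q$-probability. Absolute continuity fails for every $\mu>0$, so $\mu_c=0$. Under (P$_a$), $u_n\sim c'n^{a-1}$ shows that $U=\infty$ exactly when $a\ge1/2$. □

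## 8. Comparison of the Methods

The table shows when survival at a fixed level $\alpha\in(0,1)$ has positive probability under (P$_a$).

| Rules | $0<a<1/2$ | $1/2\le a<1$ |
|---|---|---|
| LBORD, Cluster-Adaptive LBORD | Never | Never |
| Best rejection-only rule | Never | For large $\mu$, but not for small $\mu$ |
| Cluster-Clock LBORD | Exactly when $\mu>\mu_c$, with $\mu_c>0$ | For every $\mu>0$ |
| Best online rule that knows $K$ and $\mu$ | Exactly when $\mu>\mu_c$ | For every $\mu>0$ |

For every $a\in(0,1)$, there is a range of $\mu$ in which all rejection-only rules fail and Cluster-Clock LBORD succeeds almost surely. Below the square-root density this happens for strong signals. At or above it, this happens for weak signals.

The last two rows agree. Ignorance of the model and the requirement of FDR control for every signal pattern do not move the threshold. By Theorem 7.1(3), it is also the threshold for telling, with certainty and from the entire stream, that signals are present.

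## 9. Discussion

The theorems locate thresholds and do not identify the largest attainable power above them. Cluster-Clock LBORD is conservative, and its window statistics were chosen for the proof. We make no claim about its performance on short streams.

For $a\ge1/2$, we have not found the exact signal strength at which rejection-only rules begin to survive. Rules such as SAFFRON [15] use some information from accepted p-values. They are covered by Theorem 7.1(2), but not by Theorem 5.1.

At the critical value, Theorem 7.1 settles survival. Lemma 7.3 also gives absolute continuity there, except when $(e^{\mu_c^2}-1)U=1$. We leave absolute continuity open in that case. The corresponding question for directed polymers is raised in [12].

## 10. Conclusion

In Gaussian renewal streams with power-law gaps, watching past rejections can sustain discovery for some signal strength exactly when there are at least of order $\sqrt t$ signals among $t$ hypotheses. Using accepted p-values removes this barrier. Under a moment condition on the gaps, one FDR-controlling procedure discovers a positive fraction of the signals whenever any online rule can survive.
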